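\documentclass[final,3p]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newdefinition{rmk}{Remark}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for the one-parameter frequency
estimator with small gain, slowly varying amplitude and small bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ruderman's one-parameter frequency estimator is an adaptive notch
filter with a sign-based adaptation law. Its convergence theorem was
argued by replacing the filter with its steady state and bounding the
resulting nonlinearity graphically. We observe that an explicit
weighting of the frequency error makes the steady-state dynamics
exactly linear, which reduces that argument to one identity. The same
weight gives an elementary proof for the actual closed loop. For any
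positive initial estimate and all sufficiently small gains, the error
decays exponentially, faster than half the gain times the amplitude
over the frequency. The amplitude must vary slowly between positive
bounds, and the noise must be bounded and small. The decay is up to a
residual proportional to these two perturbations. Read literally, the
original theorem is false. We show that the residual cannot be omitted,
that no gain serves all initial states, and that the rate contains no
positive term independent of the gain.
\end{abstract}

\end{frontmatter}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introductory note}
\label{sec:1}

Vibration control, disturbance rejection and power conversion all call
for an online estimate of the frequency of a measured sinusoid.
Adaptive notch filters provide one at little cost (see, e.g.,
\cite{regalia1991,bodson1997,hsu1999,mojiri2004}). Other designs come
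with guarantees for bounded noise \cite{pin2014} or for an amplitude
with a known time profile \cite{vedyakov2017}.

Ruderman \cite{ruderman2022} proposed a notch filter whose only
parameter is the adaptation gain. His Theorem~1 asserts exponential
convergence, at an explicit rate, from any positive initial estimate
when the gain is small. The original argument is the only one known to
us, and the later restatement \cite{ruderman2025} refers back to it. It
replaces the filter with its noise-free steady state, finds the
direction of adaptation from the phase response, and reads a linear
bound off a plot.

This note rests on one observation: with a suitable weight, the
frequency error obeys a linear equation in that steady state. The
identity \eqref{eq:key} below thus replaces the phase discussion, the
plot and the linear approximation. The same weight then lets us drop
the steady-state idealization, at the cost of integrating a scalar
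linear differential inequality. No averaging theorem, invariant
manifold or stability theorem is invoked in the proof. We treat small
bounded noise and an amplitude that varies slowly between positive
bounds. The original statement needs four corrections, which we list
and justify.

Section~\ref{sec:2} fixes the signal model, and Section~\ref{sec:3}
recalls the estimator and the claim. The theorem and its proof are in
Section~\ref{sec:4}. Section~\ref{sec:5} gives counterexamples to the
uncorrected claim, and Section~\ref{sec:6} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}
\label{sec:2}

The frequency $\omega_0>0$ is to be recovered from
\begin{equation}
\sigma(t)=k(t)\sin(\omega_0t)+\eta(t),\qquad t\ge0.
\label{eq:signal}
\end{equation}
The amplitude $k$ is Lipschitz, the noise $\eta$ is measurable, and
almost everywhere
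\begin{equation}
0<\underline k\le k(t)\le\overline k,\qquad
|\eta(t)|+|\dot k(t)|/\omega_0\le d.
\label{eq:d}
\end{equation}
Thus $d$ measures both perturbations, and $d=0$ describes a pure
sinusoid. In \cite{ruderman2022} the noise is modeled as a band-limited
ergodic process, although it does not enter the convergence proof. Here
it is treated path by path. No statistical assumption is needed, but
unbounded noise is not covered.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{One-parameter adaptive notch filter}
\label{sec:3}

The filters of \cite{hsu1999,mojiri2004} have an adjustable damping
ratio, and they adapt by the product of a filter state and an error
signal. The estimator of \cite{ruderman2022} is critically damped and
retains only the sign of that state:
\begin{align}
\dot x_1&=x_2,\qquad
\dot x_2=-\theta^2x_1-2\theta x_2+2\theta\sigma,
\label{eq:filter}\\
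\dot\theta&=-\gamma\sign(x_1)\,e,\qquad e=\sigma-x_2.
\label{eq:law}
\end{align}
Solutions are locally absolutely continuous, and $\sign(0)$ may take
any value in $[-1,1]$. Such solutions exist locally and can be
continued as long as they remain bounded \cite[\S7]{filippov1988}. Our
results hold for every maximal solution, so uniqueness plays no role.

Write $\varepsilon=\omega_0-\theta$. The claim of
\cite[Theorem~1]{ruderman2022} is that, for small $\gamma>0$, slowly
varying $k$ and any $\theta(0)>0$, one has $\varepsilon\to0$ and
\begin{equation}
|\varepsilon(t_2)|<\alpha|\varepsilon(t_1)|
\exp\bigl(-\beta(t_2-t_1)\bigr),\qquad t_2>t_1.
\label{eq:claim}
\end{equation}
The rate $\beta$ is said to be independent of the noise and to exceed
$0.5\gamma k/\omega_0$ by a margin independent of $\gamma,k,\omega_0$.
The following corrections are unavoidable.
\begin{enumerate}
\item[(a)] Persistent noise or amplitude variation leaves a residual
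error (Section~\ref{sec:5:1}). For noise, this is acknowledged in
\cite[Lemma~2]{ruderman2022}.
\item[(b)] How small $\gamma$ must be depends on the initial state
(Section~\ref{sec:5:2}).
\item[(c)] The fixed margin is relative: it is added to the coefficient
$0.5$, not to the rate (Remark~\ref{rmk:1}).
\item[(d)] Inequality \eqref{eq:claim} is impossible when
$\varepsilon(t_1)=0$, so the start $\theta(0)=\omega_0$ needs a
separate bound.
\end{enumerate}

The steady-state equation used below is that of
\cite[eqs.~(14), (15)]{ruderman2022}. Subtracting the frozen-parameter
response is standard in slow adaptation \cite{riedle1986}. Composite
Lyapunov functions, Chetaev-type differences and the bounded primitive
used in averaging are also classical \cite{khalil2002}. What we add is
the weight, which lets a single computation give the rate for all
initial estimates.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
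\section{Main results}
\label{sec:4}

Replacing $(t,\theta,x_1,\gamma)$ by
$(\omega_0t,\theta/\omega_0,\omega_0x_1,\gamma/\omega_0^2)$, we take
$\omega_0=1$ in all computations. In the coordinates
$v=(\theta x_1,\;\theta x_1+x_2)$, the filter \eqref{eq:filter} is a
cascade of two equal lags,
\begin{equation}
\dot v_1=\theta(v_2-v_1)+\dot\theta x_1,\qquad
\dot v_2=\theta(2\sigma-v_2)+\dot\theta x_1.
\label{eq:v}
\end{equation}
For constant $\theta>0$ and $k$, and for $\eta=0$, it has the periodic
solution
\[
\bar v=2k\,\mathrm{Im}\bigl[(H^2,H)\exp(jt)\bigr],\qquad
H=\frac{\theta}{\theta+j}.
\]
Put $\psi=t+2\arg H$, $p=k|\sin\psi|$ and
$\Omega=(\theta^2-1)/(\theta^2+1)$. Since
$1+2H^2-2H=(\theta^2-1)/(\theta+j)^2$,
\begin{equation}
\bar v_1=2|H|^2k\sin\psi,\qquad
k\sin t+\bar v_1-\bar v_2=\Omega\,k\sin\psi.
\label{eq:steady}
\end{equation}
The second quantity is the steady-state value of $e$. Now define the
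weight $w$ and the weighted error $F$ by
\[
w(\theta)=\frac{\exp\theta}{1+\theta},\qquad
F(\theta)=w(\theta)(\theta-1).
\]
For $\theta>0$ we have $w\ge1$, $0<w'<w$ and
\begin{equation}
F'=w\,\frac{1+\theta^2}{1+\theta},\qquad\text{so that}\qquad
F'\,\Omega=F.
\label{eq:key}
\end{equation}

Under the idealization made in \cite{ruderman2022}, namely $v=\bar v$
and $\eta=0$, this identity is the whole argument. The law
\eqref{eq:law} reads $\dot\theta=-\gamma p\Omega$, that is,
$\dot F=-\gamma pF$, on both sides of the true frequency, and
$|\sin\psi|$ has mean $2/\pi>0.5$. We now prove the result without that
idealization.

\begin{thm}
\label{thm:1}
Fix $a>0$, $R\ge0$ and $0<\delta<2/\pi-0.5$, for instance $\delta=0.1$.
There are $\gamma_*,d_*,C>0$, depending only on
$a,R,\delta,\omega_0,\underline k,\overline k$, with the following
property. Let $0<\gamma\le\gamma_*$, and let \eqref{eq:d} hold with
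$d\le d_*$. Then every solution of \eqref{eq:filter}, \eqref{eq:law}
with
\[
\theta(0)\ge a,\qquad |\theta(0)x_1(0)|+|x_2(0)|\le R
\]
exists for all $t\ge0$, is bounded and keeps $\theta>0$. With
\[
\alpha=C\exp\bigl(\theta(0)/\omega_0\bigr),\qquad
\beta(t)=(0.5+\delta)\,\gamma\,k(t)/\omega_0,
\]
it satisfies
\begin{equation}
|\varepsilon(t)|\le\alpha\bigl(|\varepsilon(0)|+\gamma\bigr)
\exp\Bigl(-\int_0^t\beta\Bigr)+Cd.
\label{eq:main1}
\end{equation}
Moreover, $\theta(t)\to\omega_0$ whenever $\eta(t)\to0$ and
$\dot k(t)\to0$. If $|\varepsilon(0)|\ge C\gamma$, then
\begin{equation}
|\varepsilon(t_2)|<\alpha|\varepsilon(t_1)|
\exp\Bigl(-\int_{t_1}^{t_2}\beta\Bigr)+Cd
\qquad\text{for all }t_2>t_1\ge0.
\label{eq:main2}
\end{equation}
\end{thm}

Every initial state with $\theta(0)>0$ is covered by some $a$ and $R$.
Unless $\theta(0)=\omega_0$, the condition for \eqref{eq:main2} holds
for all small $\gamma$. For $d=0$, \eqref{eq:main2} is exactly
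\eqref{eq:claim}.

\begin{proof}
We may assume $a<1$. Let $z=v-\bar v$, where $\bar v$ is evaluated at
the current $\theta(t)$ and $k(t)$. Its Euclidean norm satisfies
$|z(0)|\le Z:=2R+3\overline k$. We work on the largest interval $[0,T)$
on which $\theta>a/2$ and $|z|<2Z$. All constants, including those in
$O(\cdot)$, depend only on the fixed data. We take $\gamma$ and $d$
small in terms of them. Derivatives are meant almost everywhere.

\emph{Deviation from the steady state.} On $[0,T)$ the quantities
$|H|^{-1}$, $\partial_\theta\bar v$, $\partial_k\bar v$ and
$x_1=v_1/\theta$ are $O(1)$. The discontinuity is handled by
\[
\sign(x_1)\,\bar v_1=|v_1|-\sign(x_1)\,z_1=|\bar v_1|+O(|z|).
\]
By \eqref{eq:steady}, this gives $\sign(x_1)k\sin\psi=p+O(|z|)$, while
$e=\Omega k\sin\psi+z_1-z_2+\eta$. Hence
\begin{equation}
\dot\theta=-\gamma p\Omega+\gamma\,O(|z|+d).
\label{eq:theta}
\end{equation}
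Subtracting the equations of $\bar v$ from \eqref{eq:v} gives
$\dot z=\theta\,(z_2-z_1,\,-z_2)+O(|\dot\theta|+\theta d)$. Since
$z_1z_2\le|z|^2/2$,
\begin{equation}
\tfrac{\mathrm d}{\mathrm dt}|z|\le-\tfrac12\theta|z|
+O(|\dot\theta|+\theta d).
\label{eq:z}
\end{equation}
By \eqref{eq:theta}, $\dot\theta=O(\gamma)$. So the right side of
\eqref{eq:z} is negative for $|z|\ge Z$, and $|z|\le Z$ throughout.

\emph{Weighting.} Put $f=|F|=w|\varepsilon|$ and $g=w|z|$. As
$|\Omega|\le2|\varepsilon|$, \eqref{eq:theta} gives
$w\dot\theta=\gamma\,O(f+g+wd)$. Multiply \eqref{eq:theta} by
$F'=O(\theta w)$ and use \eqref{eq:key}. Multiply \eqref{eq:z} by $w$
and use $\dot w=O(\gamma w)$. For some constant $L>0$, the results are
\[
|\dot f+\gamma pf|\le L\gamma\theta(g+wd),\qquad
\dot g\le-\tfrac14\theta g+L(\gamma f+\theta wd).
\]
Also $\theta w\le2f+5$, as one sees separately for $\theta\ge2$ and
$\theta\le2$. So the two functions
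\[
V_\pm=8L\gamma g\pm f
\]
satisfy, for some constant $K$ and with $\kappa=K(\gamma+d)$,
\[
\dot V_\pm+\gamma pV_\pm\le-L\gamma\theta g+K\gamma^2g
+\gamma\kappa f+K\gamma d.
\]
Insert $f\le\pm V_\pm+8L\gamma g$. For small $\gamma$, the first term
on the right absorbs the other multiples of $g$, leaving
\begin{equation}
\dot V_\pm\le-\gamma(p\mp\kappa)V_\pm+K\gamma d.
\label{eq:V}
\end{equation}

\emph{Integration.} The function
$P(\psi)=\int_0^\psi(|\sin s|-2/\pi)\,\mathrm ds$ is bounded, and
$\dot\psi=1+O(\gamma)$. So $kP(\psi)$ is bounded and has derivative
$p-2k/\pi+O(\gamma+d)$. Therefore, for $t_1\le t_2$,
\begin{equation}
\Phi_\pm(t_1,t_2):=\exp\Bigl(-\gamma\int_{t_1}^{t_2}(p\mp\kappa)\Bigr)
=\exp\Bigl(O(\gamma)-\bigl(\tfrac2\pi+O(\gamma+d)\bigr)\gamma
\int_{t_1}^{t_2}k\Bigr).
\label{eq:Phi}
\end{equation}
For small $\gamma$ and $d$ this is at most
$\exp\bigl(O(\gamma)-\int_{t_1}^{t_2}\beta\bigr)$. Since
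$\beta\ge\gamma\underline k/2$, integrating \eqref{eq:V} yields
\begin{equation}
V_\pm(t_2)\le\Phi_\pm(t_1,t_2)\,V_\pm(t_1)+O(d).
\label{eq:int}
\end{equation}

\emph{Conclusion.} Suppose $T<\infty$. As $\dot\theta$ is bounded and
$|z|\le Z$, this forces $\theta(T)=a/2$. Apply \eqref{eq:int} to $V_+$
from a time at which $\theta=a$. It gives
$|F(a/2)|\le|F(a)|+O(\gamma+d)$, which is false for small $\gamma,d$
because $F(a/2)<F(a)<0$. So $T=\infty$.

We have $|\varepsilon|\le f\le V_+$ and
$V_+(0)=w(\theta(0))\bigl(|\varepsilon(0)|+O(\gamma)\bigr)$, so
\eqref{eq:int} gives \eqref{eq:main1}. It also gives
$w=O(f+1)=O(\exp\theta(0))$ at all times, so the solution is bounded.
The derivation of \eqref{eq:int} uses the bound $d$ only on
$[t_1,t_2]$. If $\eta,\dot k\to0$, letting $t_2\to\infty$ and then
$t_1\to\infty$ therefore shows $\varepsilon\to0$.

Finally, let $|\varepsilon(0)|>8LZ\gamma$. Then $V_-(0)<0$, so
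$V_-\le O(d)$ at all times by \eqref{eq:int}. Hence
\[
V_+=2f+V_-\le2w|\varepsilon|+O(d).
\]
Using this at $t_1$ in \eqref{eq:int} gives \eqref{eq:main2}. Enlarging
$C$ makes the inequality strict, since for $d=0$ we have $V_-<0$, and
so $\varepsilon\ne0$, at all times.
\end{proof}

\begin{rmk}
\label{rmk:1}
The coefficient $2/\pi$ is sharp. For $d=0$ and
$|\varepsilon(0)|\ge C\gamma$, \eqref{eq:int} gives
$f(t)\ge-V_-(t)\ge|V_-(0)|\,\Phi_-(0,t)$. As $w$ is bounded along the
solution, \eqref{eq:Phi} shows that for some $c>0$
\[
|\varepsilon(t)|\ge
c\exp\Bigl(-\bigl(\tfrac2\pi+O(\gamma)\bigr)\gamma kt/\omega_0\Bigr).
\]
Every valid rate in \eqref{eq:claim} thus tends to zero with $\gamma$,
which forces correction (c).
\end{rmk}

\begin{rmk}
\label{rmk:2}
The gain bound $\gamma_*$ needs no upper bound on $\theta(0)$, but
$\alpha$ must grow exponentially with $\theta(0)$. Indeed,
$\dot\theta=O(\gamma)$, so halving a large error takes a time at least
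of order $\theta(0)/\gamma$. Correspondingly, the linear bound
$|\Omega|\ge|\theta-1|$ used in \cite{ruderman2022} holds for
$\theta\le1$ and fails for every $\theta>1$. The weight accounts for
this saturation.
\end{rmk}

The next lemma is not needed for Theorem~\ref{thm:1}. It explains why
the theorem has a residual term.

\begin{lem}
\label{lem:2}
Let $\gamma>0$, and let $\sigma$ be bounded and uniformly continuous.
If a solution has $\theta(t)\to\omega_0$, then
$\sigma(t+\pi/\omega_0)+\sigma(t)\to0$.
\end{lem}

\begin{proof}
The matrix of \eqref{eq:filter} tends to a Hurwitz matrix. So
$x_1,x_2,\dot x_2$ are bounded and $e$ is uniformly continuous. Suppose
$e\not\to0$. Then $|e|\ge c>0$ on intervals $I_n$ of a fixed length
that tend to infinity. We must have $\max_{I_n}|x_1|\to0$. Otherwise
$x_1$ would keep its sign on infinitely many subintervals of a fixed
length, and $\theta$ would move by at least a fixed amount on each. But
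then $\ddot x_1=2\theta e-\theta^2x_1$ has constant sign and modulus at
least $c$ on $I_n$ for large $n$, which contradicts
$\max_{I_n}|x_1|\to0$.

Thus $e\to0$, and
$r:=\ddot x_1+x_1=2\theta e+(1-\theta^2)x_1\to0$. Integration by parts
gives
\[
x_2(t+\pi)+x_2(t)=-\int_0^\pi r(t+s)\cos s\,\mathrm ds\to0,
\]
and $\sigma=x_2+e$ finishes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical examples}
\label{sec:5}

The examples below justify corrections (a) and (b). In all of them
$\omega_0=1$, and $\gamma>0$ is arbitrary.

\subsection{Persistent perturbations}
\label{sec:5:1}

Take $\eta=0$ and $k(t)=1+\mu\sin\nu t$ with $0<\mu,\nu<1$. Then
\[
\sigma(t+\pi)+\sigma(t)
=-2\mu\sin(\nu\pi/2)\cos(\nu t+\nu\pi/2)\sin t,
\]
which does not tend to zero. By Lemma~\ref{lem:2},
$\theta\not\to\omega_0$, however weak and slow the modulation.

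Next take $k$ constant. Let $\eta$ be stationary and ergodic, with
bounded, uniformly continuous paths and a nonzero spectral density $S$.
Almost surely, the time average of
$(\sigma(t+\pi)+\sigma(t))^2=(\eta(t+\pi)+\eta(t))^2$ equals
$\int|1+\exp(j\pi\omega)|^2S(\omega)\,\mathrm d\omega>0$. Again
$\theta\not\to\omega_0$.

\subsection{Small initial estimates}
\label{sec:5:2}

Let $\sigma=\sin t$. Solve \eqref{eq:filter}, \eqref{eq:law} backward
from $x_1=x_2=\theta=0$ at a time $t_0\in(0,1)$, with the sign fixed at
$+1$. In terms of $s=t_0-t$ and $q=-x_2$, the equations are
\[
x_1'=q,\qquad q'=\theta(2\sigma+2q-\theta x_1),\qquad
\theta'=\gamma(\sigma+q).
\]
For small $t_0$ the solution exists on $0\le s\le t_0$ with
$|\theta|\le1$, and $\sigma\ge0$ there. Since $\sigma(t_0)>0$, both
$\theta$ and $q'$ are positive for small $s>0$. While $q$ increases, we
have $\theta>0$ and $\theta x_1\le sq\le q$, so $q'\ge\theta q>0$. Thus
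$q$ increases throughout, and $x_1,\theta>0$ for $0\le t<t_0$.

This is therefore a solution of the estimator with $\theta(0)>0$. With
$\sign(0)=0$, it can be continued by $x_1=x_2=\theta=0$ for all
$t\ge t_0$, and then it never approaches $\omega_0$. Its initial state
tends to zero with $t_0$. So for every $R>0$, the bound $\gamma_*$ in
Theorem~\ref{thm:1} must depend on $a$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:6}

The weight $\exp(\theta/\omega_0)/(1+\theta/\omega_0)$ makes the
steady-state error dynamics of Ruderman's estimator linear. Applied also
to the filter transient, it reduces the closed loop to the scalar
inequality \eqref{eq:V}. This proves the convergence theorem of
\cite{ruderman2022}, with the necessary corrections (a)--(d), for small
gains, small bounded noise and an amplitude varying slowly between
positive bounds. For a pure sinusoid, the exact rate is
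$2\gamma k/(\pi\omega_0)$ to first order in the gain. Large or unbounded
noise and the largest admissible gain are not addressed.

\end{document}
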